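Claude

*Autonomous unpublished manuscript*

*Article*

# The Exact Error Order of Random Lattice Rules with Gaussian Importance Sampling for Asian Options with Many Monitoring Dates

**Abstract:** The arithmetic Asian call is a standard test problem for quasi-Monte Carlo methods, and errors close to $O(N^{-1})$ are often reported for it. We show that, for most generating vectors of a randomly shifted lattice rule, the asymptotic gain over Monte Carlo is only logarithmic. We consider the Black–Scholes model with fixed parameters, the unsmoothed payoff, sampling by inversion, a prime number $N$ of points, a uniformly random generating vector, and $d\ge C\log N$ monitoring dates. We prove that, with high probability, the root mean square error over the shift is at least $cN^{-1/2}(\log N)^{-3}$. This holds for every linear path construction and every Gaussian importance density with a bounded drift whose covariance has a bounded Frobenius distance from the identity and eigenvalues uniformly greater than $1/2$. The principal component construction attains this order, with or without optimal drift importance sampling. For the Brownian bridge with $d$ a power of two, the exact order is $N^{-1/2}(\log N)^{-9/4}$. For the standard construction, the error is at least $cN^{-1/2}(\log N)^{-3/4}$. No constant depends on $d$.

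**Keywords:** Asian options; importance sampling; lattice rules; lower bounds; path construction

**MSC:** 65C05; 65D30; 91G60

## 1. Introduction

Pricing an arithmetic Asian option requires a Gaussian integral whose dimension $d$ is the number of monitoring dates. The Monte Carlo (MC) error with $N$ samples is of order $N^{-1/2}$. Quasi-Monte Carlo (QMC) methods usually do much better in experiments, particularly with the Brownian bridge (BB) [1], principal component analysis (PCA) [2], or an optimized rotation [3]. The gain depends on the integrand [4]. A further improvement comes from importance sampling (IS), in the form of optimal drift importance sampling (ODIS) [5] or Laplace importance sampling (LapIS).

For smooth integrands, errors of order $N^{-1+\epsilon}$ are established both without IS [6] and with it [7–10]. These results do not cover the Asian payoff, which has a kink along a curved surface. Griebel, Kuo and Sloan [11] showed that integrating out variables can smooth such a payoff, and they proposed this as an explanation for the success of QMC. Preintegration makes the effect available by changing the integrand [12,13]. For unsmoothed discontinuous integrands, He and Wang [14] obtained an upper bound for scrambled nets whose exponent tends to $1/2$ as $d$ grows. Fourier lower bounds for curved boundaries are classical in discrepancy theory [15], but they concern a fixed dimension and a family of sets. To our knowledge, the order of the error for the Asian payoff itself has not been determined.

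Wang and Zheng [10] applied randomly shifted lattice rules with IS to an Asian call with $d=100$. They measured a rate of about $N^{-0.95}$ and left its justification open. We determine the asymptotic behaviour for a uniformly random generating vector. Let the market parameters be fixed, let $N$ be a large prime, and let $d\ge C_0\log N$. With high probability, the root mean square error (RMSE) then behaves as in Table 1.

**Table 1.** The RMSE for a random generating vector when $d\ge C_0\log N$.

| Path construction | Importance density | RMSE |
|---|---|---|
| Any linear construction | Any satisfying Assumption 1 | at least $cN^{-1/2}(\log N)^{-3}$ |
| PCA | None or ODIS | of exact order $N^{-1/2}(\log N)^{-3}$ |
| BB ($d$ a power of two) | None or ODIS | of exact order $N^{-1/2}(\log N)^{-9/4}$ |
| Standard | None or ODIS | at least $cN^{-1/2}(\log N)^{-3/4}$ |

In this regime, plain PCA is therefore optimal up to a constant factor. No other rotation and no admissible Gaussian density improves its order. The exponent has a simple interpretation. A lattice with $N$ points resolves about $\log N$ coordinates, and the $j$th principal component moves the average price by about $j^{-2}$. This leaves a layer of thickness $s=(\log N)^{-2}$ around the kink in which the rule acts like MC, and that layer contributes a variance of $s^3/N$.

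The main step of the proof shows that the payoff has no accurate approximation by polynomially many Fourier modes, in any rotated coordinates. The operator used for this purpose was suggested by the superadditivity of coherence in quantum information [16], although no result from that subject is needed. The matrix that governs the answer is an analogue, on the kink surface, of the active subspace matrix used in [17,18]. The upper bound uses the known idea that a random dual lattice avoids a small set of frequencies [19,20].

Our results have the following limits. They do not decide the error of an individual generating vector, such as one produced by a complete component-by-component (CBC) search. They do not treat digital nets or preintegrated payoffs. The lower bounds do not cover $d<C_0\log N$, and the constants are not explicit.

Section 2 describes the estimator and the geometry of the kink. Section 3 proves the lower and upper bounds. Section 4 applies them to the usual path constructions and importance densities, and Section 5 concludes. Two geometric lemmas are proved in Appendix A.

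## 2. Preliminary

We fix $S_0,K,\sigma>0$, $r\in\mathbb R$ and $M\ge2$. The positive constants $c$ and $C$ may depend on these parameters and on other fixed quantities named in a statement. They never depend on $d$, $N$, or the particular importance density. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### 2.1. Asian Options and Importance Sampling

We normalize the maturity to one and omit the discount factor. Let $t_i=i/d$. For a path $u=(u_1,\dots,u_d)$, put $\langle u\rangle=d^{-1}\sum_iu_i$. Paths are multiplied pointwise. For $x\in\mathbb R^d$, define

$$B_i=d^{-1/2}\sum_{l\le i}x_l,\qquad S_i=S_0e^{(r-\sigma^2/2)t_i+\sigma B_i},\qquad A=\langle S\rangle .$$

The price is the mean of $(A-K)_+$ when $x\sim N(0,I)$. To sample from $N(\mu,\Sigma)$, choose $L$ with $LL^T=\Sigma$ and set $x=\mu+Lz$. The integrand and the likelihood ratio are

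$$f(z)=W(z)(A-K)_+,\qquad W(z)=|\det L|\exp\big(\tfrac12|z|^2-\tfrac12|\mu+Lz|^2\big).$$

From now on, $P$, $E$ and $\|\cdot\|_p$ refer to $z\sim N(0,I)$, and $\|\cdot\|=\|\cdot\|_2$. A linear path construction is a choice of the square root $L$.

**Assumption 1.** $|\mu|\le M$, $\|\Sigma-I\|_F\le M$, and $\Sigma\succeq(\frac12+\frac1M)I$.

The threshold $1/2$ is the one at which $W$ ceases to be square integrable.

For $v\in\mathbb R^d$, let $\tilde v_i=d^{-1/2}\sum_{l\le i}(Lv)_l$ be the resulting displacement of $B$. Let $\psi_j$ be the displacement produced by the $j$th coordinate vector. Then

$$\partial_{v_1}\cdots\partial_{v_k}A=\sigma^k\langle S\tilde v_1\cdots\tilde v_k\rangle,\qquad \max_i\sum_j\psi_j(t_i)^2\le C. \tag{1}$$

Put $\|u\|_H^2=d\sum_i(u_i-u_{i-1})^2$. With $\tilde v_0=0$, we have $\|\tilde v\|_H=|Lv|\asymp|v|$.

The matrix $(\min(t_i,t_l)/d)$ has the eigenvalues $(2d\sin(\vartheta_j/2))^{-2}$, where $\vartheta_j=(2j-1)\pi/(2d+1)$; see [21] (Section 3.1). Hence the $j$th largest eigenvalue of $\Lambda=(\langle\psi_j\psi_k\rangle)_{j,k}$ is at least $cj^{-2}$.

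### 2.2. Randomly Shifted Lattice Rules

For a prime $N$, a generating vector $g$ and a uniform shift $\Delta$, the estimator is

$$\hat I_N=\frac1N\sum_{i=1}^Nf\big(\Phi^{-1}(\{ig/N+\Delta\})\big).$$

Let $\hat f(h)=E[f(z)e^{-2\pi\mathrm i\,h\cdot\Phi(z)}]$ for $h\in\mathbb Z^d$, with $\Phi$ applied componentwise. By Parseval's identity, the RMSE $\mathcal E(g)$ over the shift satisfies

$$\mathcal E(g)^2=\sum_{h\ne0,\ h\cdot g\equiv0\ (\mathrm{mod}\ N)}|\hat f(h)|^2. \tag{2}$$

We draw $g$ uniformly from $\{0,\dots,N-1\}^d$ after $\mu$ and $L$ have been chosen. If $h\notin N\mathbb Z^d$, the event $h\cdot g\equiv0$ has probability $1/N$. Two such events are independent when the frequencies are not proportional modulo $N$.

The following estimate is a variant of those in [6].

**Lemma 1.** *Let $0<\beta\le1/4$ and $u\subseteq\{1,\dots,d\}$. Suppose that $F$ and its weak derivatives $\partial_vF$, $v\subseteq u$, are square integrable. If $h_j\neq0$ for all $j\in u$, then*

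$$\sum_{h_{-u}}|\hat F(h_u,h_{-u})|^2\le C^{|u|}\prod_{j\in u}|h_j|^{-1-\beta}\;E\big[|\partial_uF|^2e^{\beta|z_u|^2}\big].$$

**Proof.** Integration by parts in $z_j$ replaces $e^{-2\pi\mathrm ih_j\Phi}\varphi$ by its primitive $(1-e^{-2\pi\mathrm ih_j\Phi})/(2\pi\mathrm ih_j)$. The modulus of this primitive is at most

$$\min(|h_j|^{-1},e^{-z_j^2/2})\le|h_j|^{-(1+\beta)/2}e^{-(1-\beta)z_j^2/4}.$$

Apply the Cauchy–Schwarz inequality in $z_u$ and Parseval's identity in the remaining variables. $\square$

### 2.3. The Kink Surface

Let $e$ be the unit vector for which $\tilde e$ is a positive multiple of the path $t=(t_i)$. This multiple lies between $c$ and $C$. Write $\zeta=e\cdot z$ and $A_v=\partial_vA$, and put

$$Y=\max_iS_i+\max_iS_i^{-1},\qquad \|F\|_{p,e}=\|F\|_p+\|\partial_eF\|_p .$$

Then $c/Y\le A_e\le CY$, and $A$ increases from $0$ to $\infty$ on every line parallel to $e$. There is thus a unique point $z^\circ=z-\eta(z)e$ at which $A=K$. Set

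$$\theta(z)=e\cdot z^\circ=\zeta-\eta(z),\qquad\omega(z)=(WA_e)(z^\circ).$$

The functions $\theta$, $\omega$ and $\nabla\eta$ are constant along $e$. Implicit differentiation gives

$$\partial_v\eta=\frac{A_v}{A_e},\qquad\partial_v^2\eta=\frac{\sigma^2}{A_e}\big\langle S(\tilde v-\tilde e\,\partial_v\eta)^2\big\rangle\ge0, \tag{3}$$

where the right-hand sides are evaluated at $z^\circ$. In particular, $\eta$ is convex.

Define a measure $\nu$ on the surface $\{A=K\}$ by $E_\nu F=E[\varphi(\theta)(F/A_e)(z^\circ)]$. Let $\nu_k$ be the same measure with a level $k>0$ in place of $K$. A change of variable along $e$ gives

$$E[\chi(A)F]=\int\chi(k)\,E_{\nu_k}F\,dk. \tag{4}$$

**Lemma 2.** *Under Assumption 1, the following statements hold for every $1\le p<\infty$.*

*(a) $\|Y\|_p\le C$ and $\sum_j\|\partial_j\log W\|_p^2\le C$. There are fixed $p_0>2$ and $p_1>0$ with $EW^{p_0}+EW^{-p_1}\le C$.*

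*(b) $\|\sum_ib_i(S_i-S_{i-1})\|_{p,e}\le C\langle b^2\rangle^{1/2}$ for every deterministic $b$.*

*(c) For $p'>p$, $\|F\|_{L^p(\nu_k)}\le C\|F\|_{p',e}$, uniformly in $k$.*

*(d) The mass of $\nu$ lies between $c$ and $C$. Under $P$, the variables $\theta$, $\eta$ and $1/\omega$ are tight, uniformly in $d$, $\mu$ and $L$.*

We call a quantity *moderate* if each of its $L^p(\nu)$ norms is bounded by a constant. By Lemma 2 and Equations (1) and (3), the quantities $Y$, $e^{|\zeta|}$, $|\nabla\log W|$, $|\nabla\eta|$ and $\|\nabla^2\eta\|_F$ are moderate. Moreover, $W$ is bounded in $L^p(\nu)$ for some fixed $p>2$.

Finally, define

$$G=E_\nu[\nabla\eta\,\nabla\eta^T],\qquad\gamma_j^2=G_{jj},\qquad\mathcal D(s)=\sum_{j=1}^d\min(1,\gamma_j^2/s^2).$$

The function $\mathcal D(s)$ counts the coordinates that matter at distance $s$ from the kink. Since $\operatorname{tr}G\le C$, we have $\mathcal D(s)\le Cs^{-2}$.

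**Lemma 3.** *Under Assumption 1, the following statements hold.*

*(a) For every $v$ and $p<\infty$, $\|\partial_v\eta\|_{L^p(\nu)}\le C(v^TGv)^{1/2}$ and $P(|\partial_v\eta|\ge c(v^TGv)^{1/2})\ge c$.*

*(b) $\Lambda\preceq CG^{1/2}$.*

## 3. Main Results

### 3.1. The Lower Bound

We first show that sparse Fourier sums cannot approximate the integrand well.

**Proposition 1.** *Let Assumption 1 hold, let $0<s\le1$, and suppose that $\mathcal D(s)\ge C$. If $\phi$ is a sum of any $R$ terms of the Fourier series of $f$, then*

$$\|f-\phi\|\ge cs^{3/2}-Cs^2-C\sqrt R\,e^{-c\mathcal D(s)} .$$

**Proof.** A Fourier mode is nearly flat far out in the Gaussian tails, whereas the payoff near its kink is not. We construct an operator that detects this difference in many coordinates at once.

Let $T\ge2$ be large and $0<\delta\le1/T$. In Steps 1–3, the constants $c$ and $C$ do not depend on $T$ or $\delta$. Put

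$$n_T=\lfloor1/\varphi(T-1)\rfloor,\qquad\ell_j=\big\lceil\delta^{-1}\max(1,\gamma_j/s)\big\rceil^{-1},\qquad\mathcal M=s^{-2}\sum_j\ell_j^2\gamma_j^2 .$$

Then $\ell_j\le\delta$, $\ell_j\gamma_j\le\delta s$, and $\delta^2\mathcal D(s)/4\le\mathcal M\le\delta^2\mathcal D(s)$.

*Step 1: the operator.* Divide $J=\{x:T\le|x|\le T+1\}$ into cells of length $\ell_j$. Let $D_j$ act on the variable $z_j$ by subtracting the conditional mean on each cell, and let its value be zero for $z_j\notin J$. Define $D_j'$ in the same way on $[0,1]$, with cells of length $\ell_j/n_T$. These operators are commuting orthogonal projections, and $D_jD_j'=0$. Let

$$X=\sum_j(D_j-D_j'),$$

and let $\Pi_m$ be the spectral projection of $X$ onto $[m,\infty)$.

Consider a shifted mode $\chi=\prod_j\chi_j$, where $\chi_j=\exp(2\pi\mathrm ih_j\Phi(z_j+v_j))$ and $|v_j|\le1$. The derivative of the phase of $\chi_j$ has modulus at most $2\pi|h_j|/n_T$ on $J$, and modulus comparable to $|h_j|$ on $[0,1]$. With $\rho_j=\min(1,|h_j|\ell_j/n_T)^2$, it follows that

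$$\|D_j\chi_j\|^2\le CP(z_j\in J)\rho_j,\qquad\|D_j'\chi_j\|^2\ge c\rho_j .$$

For large $T$, the first quantity is at most one third of the second. Therefore

$$(\chi_j,e^{D_j-D_j'}\chi_j)=1+(\mathrm e-1)\|D_j\chi_j\|^2-(1-\mathrm e^{-1})\|D_j'\chi_j\|^2\le1 .$$

Multiplying over $j$ gives $(\chi,e^X\chi)\le1$. Hence

$$\|\Pi_m\chi\|\le e^{-m/2}. \tag{5}$$

On each cell, $\varphi$ varies by a bounded factor. For smooth $F$, the Poincaré inequality on the cells gives

$$\|D_jF\|\le C\ell_j\|\partial_jF\|,\qquad\|D_j'F\|\le Cn_T^{-1}\ell_j\|\partial_jF\|, \tag{6}$$

$$\|D_jF\|^2\ge c\ell_j^2\|1_J(z_j)\partial_jF\|^2-C\ell_j^4\|\partial_j^2F\|^2. \tag{7}$$

For Equation (7), subtract from $F$ the linear function whose slope is the cell mean of $\partial_jF$, and apply the Poincaré inequality twice to the remainder.

*Step 2: a function concentrated at the kink.* Fix a smooth, even, nonzero function $\kappa$ supported in $[-1,1]$, and put

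$$\Psi=s^{-1/2}\omega\,\kappa(\eta/s).$$

With subscripts denoting partial derivatives,

$$s^{1/2}\Psi_j=\frac{\omega\kappa'\eta_j}{s}+\omega_j\kappa,\qquad s^{1/2}\Psi_{jk}=\frac{\omega\kappa''\eta_j\eta_k}{s^2}+\frac{\kappa'(\omega\eta_{jk}+\omega_j\eta_k+\omega_k\eta_j)}{s}+\omega_{jk}\kappa .$$

By the chain rule, $\bar\omega=\omega+|\nabla\omega|+\|\nabla^2\omega\|_F$ is at most $W$ times a moderate quantity on the surface. For $|\eta|\le s$, we have $\varphi(\zeta)\le e^{|\theta|}\varphi(\theta)$. Integrating along $e$ and using Hölder's inequality, we obtain a fixed $p$ such that

$$s^{-1}E[\bar\omega^2F^2;\,|\eta|\le s]\le C\|F\|_{L^p(\nu)}^2 \tag{8}$$

for all $F$ that are constant along $e$.

Let $\Theta=\operatorname{diag}(\ell_j)$. Lemma 3(a) shows that each $L^p(\nu)$ norm of $|\Theta\nabla\eta|$ is at most $Cs\sqrt{\mathcal M}$. By Equation (3), $0\preceq\nabla^2\eta\preceq CY^2(\Lambda+\nabla\eta\nabla\eta^T)$ on the surface. Lemma 3(b) gives

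$$\|\Theta\Lambda\Theta\|_F\le C\|\Theta G^{1/2}\Theta\|_F\le C\delta\|G^{1/2}\Theta\|_F=C\delta s\sqrt{\mathcal M}.$$

Also $|\Theta\nabla\eta|^2\le\delta|\nabla\eta|\,|\Theta\nabla\eta|$. Thus each $L^p(\nu)$ norm of $\|\Theta\nabla^2\eta\,\Theta\|_F$ is at most $C\delta s\sqrt{\mathcal M}$. Applying Equation (8) term by term, we find

$$\|\Psi\|+\|\zeta\Psi\|\le C,\qquad\sum_j\ell_j^2\|\Psi_j\|^2\le C(\mathcal M+1), \tag{9}$$

$$\sum_{j,k}\ell_j^2\ell_k^2\|\Psi_{jk}\|^2\le C(\mathcal M+1)^2,\qquad\sum_j\ell_j^4\|\Psi_{jj}\|^2\le C\delta^2(\mathcal M+1). \tag{10}$$

The last bound also uses $\sum_j(\ell_j\gamma_j/s)^4\le\delta^2\mathcal M$.

*Step 3: this function varies in the tails.* We claim that

$$s^{-1}E\big[1_J(z_j)\,\omega^2\eta_j^2\,\kappa'(\eta/s)^2\big]\ge c\,\varphi(T+1)\gamma_j^2 \tag{11}$$

for all but $C_T$ indices $j$, where $C_T$ may also depend on $T$.

By Lemma 3(a), there is a constant $c_1>0$ such that, for large $T$, each event

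$$\Omega_j=\{|\eta_j|\ge c\gamma_j,\ |z_j|\le T\}$$

has probability at least $c_1$. By Lemma 2(d), we can choose $C_1$ so that $\Omega=\{|\theta|+|\eta|+1/\omega\le C_1\}$ has probability at least $1-c_1/16$.

Let $J_\pm=\pm[T+\frac13,T+\frac23]$. The centred indicators of $\{z_j\in J_+\}$ are orthogonal for different $j$, and the same is true for $J_-$. By Bessel's inequality, all but $C_T$ indices satisfy

$$P(\Omega^c\mid z_j\in J_\pm)\le c_1/8 .$$

After discarding boundedly many further indices, we may also assume $|e_j|\le1/(3C_1+3)$.

Suppose that $z\in\Omega$ and $z_j\in J_\pm$. Then every point $z^\circ+\tau e$ with $|\tau|\le1$ has its $j$th coordinate in $J$, and the Gaussian density along this segment is at least $\varphi(C_1+1)$. Integration along $e$ therefore bounds the left side of Equation (11) from below by

$$c\,E[\eta_j^2;\ z\in\Omega,\ z_j\in J_+\cup J_-]\ge c\,\varphi(T+1)\sum_\pm E\big[\eta_j(z^\pm)^2;\ z^\pm\in\Omega\big].$$

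Here $z^\pm$ is obtained from $z$ by resampling $z_j$ conditionally on $J_\pm$. With probability at least $c_1/2$, we have both $z\in\Omega_j$ and $z^+,z^-\in\Omega$. On this event, convexity gives $\eta_j(z^-)\le\eta_j(z)\le\eta_j(z^+)$. One of the two outer values therefore has modulus at least $c\gamma_j$. This proves the claim.

Each excluded index contributes at most one to $\mathcal M$. Equation (8) bounds the total contribution of the terms $\omega_j\kappa$ by a constant. Consequently,

$$\sum_j\ell_j^2\|1_J(z_j)\Psi_j\|^2\ge c\,\varphi(T+1)\mathcal M-C_T. \tag{12}$$

*Step 4: the operator detects $\Psi$.* Equations (6), (7), (9), (10) and (12) yield

$$(\Psi,X\Psi)\ge\big(c\,\varphi(T+1)-Cn_T^{-2}-C\delta^2\big)\mathcal M-C_T .$$

We have $n_T^{-2}=o(\varphi(T+1))$ as $T\to\infty$. Fix $T$ large and then $\delta$ small, and absorb both into the constants. If $\mathcal D(s)$ is large enough, then $(\Psi,X\Psi)\ge c\mathcal D(s)$.

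Let $X_+=\sum_jD_j$. By Equations (6), (9) and (10),

$$\|X_+\Psi\|^2=\sum_j\|D_j\Psi\|^2+\sum_{j\ne k}\|D_jD_k\Psi\|^2\le C\mathcal D(s)^2 .$$

The operators commute and $X\preceq X_+$, so for $m>0$,

$$(\Psi,X\Psi)\le m\|\Psi\|^2+\|\Pi_m\Psi\|\,\|X_+\Psi\| .$$

Take $m$ to be a sufficiently small constant times $\mathcal D(s)$. Then

$$\|\Pi_m\Psi\|\ge c. \tag{13}$$

*Step 5: extracting $\Psi$ from the payoff.* Define

$$\mathcal TF(z)=\int F(z+s\tau e)\,\kappa''(\tau)\,d\tau .$$

On a line parallel to $e$, the second derivative of $f$ is a point mass of size $\omega$ at $z^\circ$, plus the function $1_{\{A>K\}}\partial_e^2(W(A-K))$. This function is bounded in $L^p$ for some fixed $p>2$, so its translates by at most one unit are bounded in $L^2$. Two integrations by parts give

$$\|\mathcal Tf-s^{3/2}\Psi\|\le Cs^2 .$$

The function $\mathcal T\phi$ is a mixture of shifted modes whose total absolute weight is at most $C\sqrt R$. Hence $|\mathcal T\phi|\le C\sqrt R$, and Equation (5) gives $\|\Pi_m\mathcal T\phi\|\le C\sqrt Re^{-m/2}$.

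On $\{|\zeta|\le1/s\}$, a translation by $s\tau e$ changes the Gaussian density by a bounded factor. Thus the $L^2$ norm of $\mathcal T(f-\phi)$ on this set is at most $C\|f-\phi\|$. On the complement, the norm of $\Psi$ is at most $s\|\zeta\Psi\|\le Cs$, and that of $\mathcal T\phi$ is at most $C\sqrt Re^{-1/(4s^2)}$. Combining these bounds,

$$s^{3/2}\|\Pi_m\Psi\|\le C\|f-\phi\|+Cs^2+C\sqrt R\big(e^{-m/2}+e^{-1/(4s^2)}\big).$$

Equation (13) and the bound $\mathcal D(s)\le Cs^{-2}$ complete the proof. $\square$

We also need to control very large frequencies. By Equation (1) and Lemma 2(a), $\sum_j\|\partial_jf\|_p^2\le C$ for some fixed $p>2$. Apply Lemma 1 with $|u|=1$ and a sufficiently small fixed $\beta$. This gives

$$\sum_{|h|_\infty\ge N/2}|\hat f(h)|^2\le CN^{-\beta},\qquad\sum_{h\in N\mathbb Z^d\setminus\{0\}}|\hat f(h)|^2\le CN^{-1-\beta}. \tag{14}$$

**Theorem 1.** *Let Assumption 1 hold, and let $a\in(0,2]$ be such that*

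$$\mathcal D(s)\ge c\min(d,s^{-1/a})\qquad\text{for all }0<s\le1. \tag{15}$$

*This condition is always satisfied with $a=2$. For every $p\ge1$, there are constants $C_0$ and $N_0$ such that, for all primes $N\ge N_0$ and all $d\ge C_0\log N$,*

$$\mathcal E(g)\ge cN^{-1/2}(\log N)^{-3a/2}$$

*with probability at least $1-N^{-p}$.*

**Proof.** By Lemma 3(b), the eigenvalues of $G$ satisfy $\lambda_j\ge cj^{-4}$. The diagonal of $G$ is obtained from these eigenvalues by a doubly stochastic matrix. Concavity of $x\mapsto\min(1,x)$ then gives

$$\mathcal D(s)\ge\sum_j\min(1,\lambda_j/s^2)\ge c\min(d,s^{-1/2}).$$

This proves Equation (15) with $a=2$.

Now take $s=(C_0\log N)^{-a}$, so that $\mathcal D(s)\ge cC_0\log N$. Let $\phi$ consist of the constant term of the Fourier series and the $R=\lceil N^{p+3}\rceil$ largest other terms. For large $C_0$ and $N$, Proposition 1 gives $\|f-\phi\|^2\ge cs^3$.

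Among the remaining frequencies, retain those with $|h|_\infty<N/2$. By Equation (14), their total squared coefficient mass $Q$ is at least $cs^3$. Each of them has $|\hat f(h)|^2\le C/R$.

Group the retained frequencies by the line that they span modulo $N$. A group contains fewer than $N$ frequencies, so its mass is at most $CN/R$. The groups enter Equation (2) with probability $1/N$ each, and these events are pairwise independent. Their total contribution therefore has mean $Q/N$ and variance at most $CQ/R$. By Chebyshev's inequality,

$$\Pr\big(\mathcal E(g)^2<Q/(2N)\big)\le\frac{CN^2}{RQ}\le N^{-p}$$

for large $N$. $\square$

**Corollary 1.** *Let Assumption 1 hold and fix $\epsilon>0$. Suppose that, for every prime $N$, at least half of the generating vectors satisfy $\mathcal E(g)\le C_dN^{-1/2-\epsilon}$. Then $C_d\ge e^{c\epsilon d}$ for all sufficiently large $d$.*

**Proof.** Apply Theorem 1 with $a=2$ and a prime between $\frac12e^{d/C_0}$ and $e^{d/C_0}$. $\square$

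**Remark 1.** The exponent $p$ in Theorem 1 is arbitrary. The lower bound therefore survives if the best of polynomially many random vectors is selected. It also survives if a fixed number of components is chosen by any method and the others are drawn at random. For $d\le N$, restricting $g$ to $\{1,\dots,N-1\}^d$ multiplies failure probabilities by at most four.

### 3.2. The Upper Bound

**Assumption 2.** The matrix $L$ is orthogonal, and $|(L^T\mu)_j|\le M/j$ for all $j$. There are fixed exponents $a\in(0,2]$ and $a_1,\dots,a_8\in[5/8,2]$ with $ka_k\ge a$ such that, for every $p<\infty$,

$$\|\partial_uA\|_{p,e}\le C\prod_{j\in u}j^{-a_{|u|}}\qquad(1\le|u|\le8).$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. For all $d$, all primes $N\ge N_0$ and all $\epsilon\in(0,1)$,*

$$\mathcal E(g)\le C\epsilon^{-1/2}N^{-1/2}(\log N)^{-3a/2}$$

*with probability at least $1-\epsilon-N^{-1/2}$.*

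**Proof.** We construct a set of at most $\sqrt N$ frequencies that carries all but $C(\log N)^{-3a}$ of the squared coefficient mass. Put $\alpha=1/160$ and $\xi_j=(j|h_j|)^\alpha$. For $m\ge1$, define

$$\mathcal H=\Big\{h:\sum_j\xi_j\le m^{1+\alpha}\Big\}.$$

Its cardinality satisfies

$$|\mathcal H|\le e^m\prod_j\sum_{k\in\mathbb Z}e^{-(j|k|/m)^\alpha}\le e^m\prod_{j\le m}\frac{Cm}j\prod_{j>m}\Big(1+\frac{Cm^2}{j^2}\Big)\le e^{Cm}.$$

Choose $m=c\log N$ so that $|\mathcal H|\le\sqrt N$.

Let $\chi$ be a smooth function that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Define $q_1(x)=x\chi(2x)$, and let $q_s(x)=x[\chi(2x/s)-\chi(x/s)]$ for $s=2^{-1},2^{-2},\dots$. Then

$$f=\sum_sf_s,\qquad f_s=Wq_s(A-K).$$

We have $|q_s^{(k)}|\le Cs^{1-k}$ for $1\le k\le8$. For $s<1$, this also holds with $k=0$, and $q_s$ is supported in $[0,2s]$. Equation (4) and Lemma 2 give $\|f_s\|^2\le Cs^3$.

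Put $n=s^{-1/a}$ and let $1\le|u|\le8$. The derivative $\partial_uf_s$ is a sum of boundedly many terms

$$\partial_vW\cdot q_s^{(|\pi|)}(A-K)\prod_{b\in\pi}\partial_bA,$$

where $v\subseteq u$ and $\pi$ is a partition of $u\setminus v$. Assumption 2 gives

$$|\partial_vW|\le CW\prod_{j\in v}\frac nj,\qquad s^{-1}\|\partial_bA\|_{p,e}\le C\prod_{j\in b}\Big(\frac nj\Big)^{a_{|b|}} .$$

For $s<1$, integration over the layer $0\le A-K\le2s$ supplies an additional factor $s$, by Equation (4) and Lemma 2(c). For $s=1$, Lemma 2(a) suffices. Since $W$ has all moments here, Hölder's inequality yields

$$E\big[|\partial_uf_s|^2e^{|z_u|^2/8}\big]\le Cs^3\prod_{j\in u}w_j,\qquad w_j=\begin{cases}(n/j)^4,&j\le n,\\(n/j)^{5/4},&j>n.\end{cases}$$

Lemma 1 with $\beta=1/8$ now gives

$$\sum_h|\hat f_s(h)|^2\prod_{j\in u}|h_j|^{1/16}\le Cs^3\prod_{j\in u}w_j. \tag{16}$$

This also holds for $u=\emptyset$.

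Apply Hölder's inequality to Equation (16) for $u$ and for $\{j\in u:j>n\}$, with weights $1/10$ and $9/10$. We obtain

$$\sum_h|\hat f_s(h)|^2\prod_{j\in u}|h_j|^\alpha\le Cs^3\prod_{j\in u}\min\big\{(n/j)^{2/5},(n/j)^{5/4}\big\}.$$

Multiply by $\prod_{j\in u}j^\alpha$ and sum over $|u|=8$. Treating the case $|u|=1$ of Equation (16) similarly, we find

$$\sum_h|\hat f_s(h)|^2\sum_{|u|=8}\prod_{j\in u}\xi_j\le Cs^3n^{8(1+\alpha)},\qquad\sum_h|\hat f_s(h)|^2\sum_j\xi_j^{10}\le Cs^3n^4. \tag{17}$$

Let $h\notin\mathcal H$. If some $\xi_j$ exceeds $m/16$, then $\sum_j\xi_j^{10}\ge cm^{10}$. Otherwise, no $\xi_j$ exceeds one sixteenth of their sum, and

$$8!\sum_{|u|=8}\prod_{j\in u}\xi_j\ge\Big(\frac12\sum_j\xi_j\Big)^8\ge cm^{8(1+\alpha)} .$$

Equation (17) and the bound on $\|f_s\|$ therefore imply

$$\Big(\sum_{h\notin\mathcal H}|\hat f_s(h)|^2\Big)^{1/2}\le Cn^{-3a/2}\min(1,n/m)^4 .$$

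Since $3a/2<4$, summation over the dyadic values of $s$ gives $\sum_{h\notin\mathcal H}|\hat f(h)|^2\le Cm^{-3a}$.

With probability at least $1-N^{-1/2}$, no element of $\mathcal H\setminus N\mathbb Z^d$ occurs in Equation (2). The frequencies outside $\mathcal H\cup N\mathbb Z^d$ contribute at most $Cm^{-3a}/N$ in expectation. The nonzero multiples of $N$ contribute at most $CN^{-1-\beta}$, by Equation (14). Markov's inequality completes the proof. $\square$

## 4. Case Studies

### 4.1. Importance Densities

The ODIS drift $\mu_*$ maximizes $\log(A-K)-|x|^2/2$ over $\{A>K\}$. We have $A\le Ce^{\sigma|x|}$, and some $x$ of bounded norm has $A\ge K+1$. Comparison with this point shows that $|\mu_*|\le C$ and that $A-K\ge c$ at $\mu_*$. Thus ODIS satisfies Assumption 1 for every orthogonal $L$, once $M$ is large enough. The first-order condition $\mu_*=\nabla_xA/(A-K)$ also gives

$$|(L^T\mu_*)_j|\le C\langle|\psi_j|\rangle. \tag{18}$$

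LapIS uses the same drift and the covariance determined by

$$\Sigma_*^{-1}=I+\mu_*\mu_*^T-\frac{\nabla_x^2A}{A-K}\bigg|_{x=\mu_*}.$$

Equation (1) shows that $\|\Sigma_*^{-1}-I\|_F\le C$. Hence LapIS satisfies Assumption 1 whenever the eigenvalues of $\Sigma_*$ stay in a fixed compact subset of $(1/2,\infty)$. In that case, Theorem 1 applies with $a=2$ to every square root of $\Sigma_*$.

### 4.2. Path Constructions

**Theorem 3.** *Use either no IS or ODIS. Let $N\ge N_0$ be prime, let $d\ge C_0\log N$, and let $\epsilon\in(0,1)$. Each of the following statements holds with probability at least $1-\epsilon-2N^{-1/2}$.*

*(a) For PCA,*

$$cN^{-1/2}(\log N)^{-3}\le\mathcal E(g)\le C\epsilon^{-1/2}N^{-1/2}(\log N)^{-3}.$$

*(b) For BB with $d$ a power of two,*

$$cN^{-1/2}(\log N)^{-9/4}\le\mathcal E(g)\le C\epsilon^{-1/2}N^{-1/2}(\log N)^{-9/4}.$$

*(c) For the standard construction $L=I$,*

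$$\mathcal E(g)\ge cN^{-1/2}(\log N)^{-3/4}.$$

**Proof.** (a) The PCA basis is

$$\psi_j(t_i)=\frac{\sin(i\vartheta_j)}{\sqrt{d(2d+1)}\,\sin(\vartheta_j/2)} .$$

Thus $|\psi_j|\le C/j$, and Equation (1) gives the bounds of Assumption 2 with $a_k=1$ for $k\ge2$.

Summing the sines shows that $b_i=d^{-1}\sum_{l\ge i}\psi_j(t_l)$ satisfies $|b_i|\le C/j^2$. Summation by parts gives

$$\partial_jA=\sigma\Big(S_0b_1+\sum_ib_i(S_i-S_{i-1})\Big).$$

By Lemma 2(b), we may take $a_1=2$. Equation (18) verifies the condition on the drift. Theorems 1 and 2 therefore apply with $a=2$.

(b) In the BB construction, $\psi_1=t$. Each later $\psi_j$ is a nonnegative hat function with height of order $j^{-1/2}$ and support of length of order $j^{-1}$. Hence $\langle\psi_j^k\rangle\asymp j^{-k/2-1}$ for $1\le k\le8$. Hölder's inequality in Equation (1), together with Equation (18), verifies Assumption 2 with $a_k=\frac12+\frac1k$ and $a=3/2$.

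For a nonnegative $\psi_j$, Equation (3) gives $\partial_j\eta\ge cY^{-2}\langle\psi_j\rangle$ on the surface. Therefore

$$\gamma_j\ge c\langle\psi_j\rangle. \tag{19}$$

Thus $\gamma_j\ge cj^{-3/2}$, and Equation (15) holds with $a=3/2$.

(c) Here $\psi_j(t_i)=d^{-1/2}1_{\{i\ge j\}}$. Equation (19) gives $\gamma_j\ge cd^{-1/2}$ for $j\le\lceil d/2\rceil$. Hence Equation (15) holds with $a=1/2$. $\square$

**Remark 2.** A logarithmic gain is hard to distinguish from a better exponent in experiments. On a log–log plot, the slope of $N^{-1/2}(\log N)^{-3}$ is $-1/2-3/\log N$. It runs from about $-0.93$ to about $-0.77$ as $N$ increases from $2^{10}$ to $2^{16}$. This is only an illustration, since our theorems are asymptotic and make no prediction about the finite tables of [10]. They do show that, for most generating vectors, a rate such as $N^{-0.95}$ cannot hold with a constant that is polynomial in $d$.

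## 5. Conclusions

We determined the error order of randomly shifted lattice rules with random generating vectors for the unsmoothed Asian call when $d\ge C_0\log N$. The best order over all linear path constructions and all Gaussian densities satisfying Assumption 1 is $N^{-1/2}(\log N)^{-3}$, and PCA attains it. BB loses a factor of order $(\log N)^{3/4}$. For PCA and BB, ODIS changes only the constant.

A polynomial improvement over MC that is uniform in $d$ therefore requires a change of method. Possible changes include smoothing the payoff, using a transformation outside the class considered here, or choosing one of the rare generating vectors that escape Theorem 1. Whether the usual CBC vectors obey the same law remains open, as does the corresponding question for scrambled Sobol' points.

## Appendix A

**Proof of Lemma 2.** (a) In an eigenbasis of $\Sigma$ with eigenvalues $\lambda_i$, a Gaussian integration gives

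$$EW^p=\prod_i\frac{\lambda_i^{p/2}}{\sqrt{1+p(\lambda_i-1)}}\exp\Big(\frac{p(p-1)\mu_i^2}{2(1+p(\lambda_i-1))}\Big).$$

For $p=2+1/M$ and $p=-1/(2M)$, the numbers $1+p(\lambda_i-1)$ are at least $c$. The logarithm of the $i$th factor is then $O((\lambda_i-1)^2+\mu_i^2)$, which proves the bounds on $W$.

By Hölder's inequality, $\|F\|_p$ is bounded by a constant times a higher norm of $F$ under the original law $x\sim N(0,I)$. Under that law, $\max_i|B_i|$ has Gaussian tails uniformly in $d$. This bounds $Y$. Finally, $\nabla\log W=(I-L^TL)z-L^T\mu$ and $\|I-L^TL\|_F\le M$.

(b) Under the original law, $S_i-S_{i-1}$ is the sum of a martingale difference with $L^p$ norm $O(d^{-1/2})$ and a drift with $L^p$ norm $O(d^{-1})$. The same holds for the increments of $t_iS_i$, which arise on applying $\partial_e$. Apply Burkholder's inequality and transfer the bounds as in (a).

(c) The fundamental theorem of calculus along $e$ gives

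$$E_{\nu_k}F=E\Big[1_{\{A>k\}}\Big(\frac{\zeta F-\partial_eF}{A_e}+\frac{F\,\partial_eA_e}{A_e^2}\Big)\Big]. \tag{A1}$$

We have $\partial_eA_e\le CA_e$ and $1/A_e\le CY$. Apply Equation (A1) to $|F|^p$ and use Hölder's inequality.

(d) On the event $\{|\zeta|+Y\le C'\}$, the value $A(z+\tau e)$ is comparable to $\langle e^{\sigma\tau\tilde e}\rangle$, with constants depending on $C'$. This average tends to $0$ as $\tau\to-\infty$ and to $\infty$ as $\tau\to\infty$, uniformly in $d$. Hence $\eta$, $\theta$ and $Y(z^\circ)$ are bounded on the event, and so they are tight.

The definition of $\nu$ now bounds its mass from below, while (c) bounds it from above. Part (c) also gives $E_\nu W^{-p_1/2}\le C$. Where $|\theta|+Y(z^\circ)$ is bounded, the law of $z^\circ$ has a bounded density with respect to $\nu$. Thus $1/\omega$ is tight as well. $\square$

**Proof of Lemma 3.** We use integration by parts on the surface. For a fixed vector $w$, the field $V=A_ew-A_we$ has zero divergence and satisfies $V\cdot\nabla A=0$. Therefore

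$$E[\chi(A)\,V\cdot\nabla F]=E[\chi(A)F\,V\cdot z]$$

for smooth compactly supported $\chi$. We apply this only to the functions $F=A_v$ and $F=A_v/A_e$. For these, Equation (A1) shows that the corresponding surface integrals are continuous in the level. Equation (4) and Lemma 2 then give

$$|E_\nu[V\cdot\nabla F]|=|E_\nu[F\,V\cdot z]|\le C|w|\,\|F\|_{L^2(\nu)}. \tag{A2}$$

(a) We first prove that $Z=\langle S\tilde v\rangle=A_v/\sigma$ satisfies

$$\|Z\|_{L^p(\nu)}\le C\|Z\|_{L^2(\nu)}. \tag{A3}$$

Put $b_i=d^{-1}\sum_{l\ge i}(\tilde v_l-\lambda)$, with $\lambda$ chosen to minimize $\rho=\langle b^2\rangle^{1/2}$. On the surface, summation by parts gives

$$Z=\lambda K+S_0b_1+\sum_ib_i(S_i-S_{i-1}).$$

By Lemma 2(b,c), $Z$ differs from a constant by at most $C\rho$ in $L^p(\nu)$. It is therefore enough to show that $\rho\le C\|Z\|_{L^2(\nu)}$.

Assume $\rho>0$, and define a path by $y_0=0$ and $y_i-y_{i-1}=b_i/(d\rho)$. Then $\|y\|_H=1$, so $|y_i|\le\sqrt{t_i}$. The choice of $\lambda$ gives $\langle y\rangle=0$, and hence $\langle\tilde vy\rangle=\rho$.

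The numbers $\Gamma_{il}=E_\nu[S_iS_l]$ lie between $c$ and $C$. Consider the equations

$$t_i\,d^{-1}\sum_l\Gamma_{il}\,t_l(q_i-q_l)=y_i\qquad(1\le i\le d). \tag{A4}$$

Their matrix is a symmetric graph Laplacian whose kernel consists of the constants. Since $\langle y\rangle=0$, there is a solution with $\langle tq\rangle=0$. Multiplying by $q_i$ and averaging gives

$$c\langle tq^2\rangle\le\langle yq\rangle\le\langle tq^2\rangle^{1/2}.$$

Thus the path $k=tq$ satisfies $\langle|k|\rangle\le C$.

For $0\le i\le d$, put $U_i=E_\nu[S_i\langle St\rangle]$ and $U_i'=E_\nu[S_i\langle Sk\rangle]$. Both sequences are bounded, and $U_i\ge c$. For any deterministic $b'$, Lemma 2(b,c) gives

$$\Big|\sum_ib_i'(U_i-U_{i-1})\Big|\le C\langle b'^2\rangle^{1/2},$$

and likewise for $U'$. By duality, $\|U\|_H+\|U'\|_H\le C$. Equation (A4) reads $k=(y+tU')/U$, so $\|k\|_H\le C$ with $k_0=0$.

Choose $w$ with $\tilde w=k$. Then $|w|\le C$. By Equation (1), $E_\nu[V\cdot\nabla Z]$ equals

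$$\langle\tilde v(kU-tU')\rangle=\langle\tilde vy\rangle=\rho$$

times a factor between $c$ and $C$. Equation (A2) now gives $\rho\le C\|Z\|_{L^2(\nu)}$, which proves Equation (A3).

By interpolation, all the $L^p(\nu)$ norms of $Z$, including the $L^1$ norm, are comparable. Since $\partial_v\eta=\sigma Z/A_e$, and both $A_e$ and $1/A_e$ are moderate, the same is true of $\partial_v\eta$. This proves the first assertion.

The Paley–Zygmund inequality gives $\nu(|\partial_v\eta|\ge c(v^TGv)^{1/2})\ge c$. For any event $\Omega$ that is invariant along $e$, the Cauchy–Schwarz inequality gives

$$\nu(\Omega)^2\le P(\Omega)\,E_\nu[1/A_e]\le CP(\Omega).$$

This proves the second assertion.

(b) Let $\bar H=E_\nu[A_e\nabla^2\eta]\succeq0$. The field $V$ is tangent to the surface, and $\partial_e\partial_v\eta=0$. Hence $V\cdot\nabla(A_v/A_e)=A_e\,\partial_w\partial_v\eta$ on the surface. Equation (A2) gives

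$$|w^T\bar Hv|\le C|w|(v^TGv)^{1/2}.$$

Thus $\bar H^2\preceq CG$. Since the square root is operator monotone, $\bar H\preceq CG^{1/2}$.

On the other hand, Equation (3) and $Y\ge1$ give

$$v^T\bar Hv\ge E_\nu\big[Y^{-1}\big(c\langle\tilde v^2\rangle-C(\partial_v\eta)^2\big)\big]\ge c\,v^T\Lambda v-C\,v^TGv .$$

Finally, $G\preceq CG^{1/2}$ because $\operatorname{tr}G\le C$. Therefore $\Lambda\preceq CG^{1/2}$. $\square$

## References

1. Moskowitz, B.; Caflisch, R.E. Smoothness and dimension reduction in quasi-Monte Carlo methods. *Math. Comput. Model.* **1996**, *23*, 37–54.
2. Acworth, P.; Broadie, M.; Glasserman, P. A comparison of some Monte Carlo and quasi Monte Carlo techniques for option pricing. In *Monte Carlo and Quasi-Monte Carlo Methods 1996*; Springer: New York, NY, USA, 1998; pp. 1–18.
3. Imai, J.; Tan, K.S. A general dimension reduction technique for derivative pricing. *J. Comput. Financ.* **2006**, *10*, 129–155.
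4. Papageorgiou, A. The Brownian bridge does not offer a consistent advantage in quasi-Monte Carlo integration. *J. Complex.* **2002**, *18*, 171–186.
5. Glasserman, P.; Heidelberger, P.; Shahabuddin, P. Asymptotically optimal importance sampling and stratification for pricing path-dependent options. *Math. Financ.* **1999**, *9*, 117–152.
6. Nichols, J.A.; Kuo, F.Y. Fast CBC construction of randomly shifted lattice rules achieving $O(n^{-1+\delta})$ convergence for unbounded integrands over $\mathbb R^s$ in weighted spaces with POD weights. *J. Complex.* **2014**, *30*, 444–468.
7. He, Z.; Zheng, Z.; Wang, X. On the error rate of importance sampling with randomized quasi-Monte Carlo. *SIAM J. Numer. Anal.* **2023**, *61*, 515–538.
8. He, Z.; Wang, H.; Wang, X. Quasi-Monte Carlo and importance sampling methods for Bayesian inverse problems. *arXiv* **2024**, arXiv:2403.11374.
9. Pan, Z.; Ouyang, D.; He, Z. Quasi-Monte Carlo integration over $\mathbb R^s$ with boundary-damping importance sampling. *arXiv* **2025**, arXiv:2509.07509.
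10. Wang, H.; Zheng, Z. Randomly shifted lattice rules with importance sampling and applications. *Mathematics* **2024**, *12*, 630.
11. Griebel, M.; Kuo, F.Y.; Sloan, I.H. The smoothing effect of integration in $\mathbb R^d$ and the ANOVA decomposition. *Math. Comp.* **2013**, *82*, 383–400; see also the authors' note in *Math. Comp.* **2017**, *86*, 1847–1854.
12. Griewank, A.; Kuo, F.Y.; Leövey, H.; Sloan, I.H. High dimensional integration of kinks and jumps: Smoothing by preintegration. *J. Comput. Appl. Math.* **2018**, *344*, 259–274.
13. Gilbert, A.D.; Kuo, F.Y.; Sloan, I.H. Analysis of preintegration followed by quasi-Monte Carlo integration for distribution functions and densities. *arXiv* **2021**, arXiv:2112.10308.
14. He, Z.; Wang, X. On the convergence rate of randomized quasi-Monte Carlo for discontinuous functions. *SIAM J. Numer. Anal.* **2015**, *53*, 2488–2503.
15. Beck, J.; Chen, W.W.L. *Irregularities of Distribution*; Cambridge University Press: Cambridge, UK, 1987.
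16. Xi, Z.; Li, Y.; Fan, H. Quantum coherence and correlations in quantum system. *Sci. Rep.* **2015**, *5*, 10922.
17. Liu, S.; Owen, A.B. Preintegration via active subspace. *SIAM J. Numer. Anal.* **2023**, *61*, 495–514.
18. Yu, J.; Wang, X. Importance sampling and active subspace in quasi-Monte Carlo. *arXiv* **2026**, arXiv:2603.01763.
19. Kritzer, P.; Kuo, F.Y.; Nuyens, D.; Ullrich, M. Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension. *J. Approx. Theory* **2019**, *240*, 96–113.
20. Goda, T.; L'Ecuyer, P. Construction-free median quasi-Monte Carlo rules for function spaces with unspecified smoothness and general weights. *SIAM J. Sci. Comput.* **2022**, *44*, A2765–A2788.
21. Glasserman, P. *Monte Carlo Methods in Financial Engineering*; Springer: New York, NY, USA, 2004.
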